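# Separating Positive from Negative Grammars: Generalization from Positive Data with Unconventional String Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Phonological features are meant to let a learner generalize beyond its data. Payne (2024) learns feature-based grammars of both polarities with one algorithm, but its guarantee forces it to accept only attested sequences. Here we ask for generalization with high precision and recall, and find that the two polarities come apart. Positive grammars over the successor model with a fixed window size are learnable from positive data in quasi-polynomial time. The precision guarantee holds for every sample, and the recall guarantee needs only a local condition on word frequencies. When words are weighted by independent features of unknown frequencies, polynomially many words suffice. Under the Φ-hiding assumption, negative grammars require time exponential in a power of their size, even with uniform data, acceptability judgments and arbitrary hypotheses. The same lower bound holds for positive grammars over the precedence model.

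## 1 Introduction

In **unconventional string models**, a position carries several features rather than one atomic label (Strother-Garcia et al., 2016). A grammar over such a model lists partially specified sequences, which are permitted in a **positive** grammar and forbidden in a **negative** one. Chandlee et al. (2019) show how to learn negative grammars. Payne (2024), motivated by evidence that children build positive grammars, extends their algorithm to both polarities and asks what the choice means for acquisition.

Both algorithms return the smallest language in their class that covers the data. Features make the resulting grammar shorter, but a word is still accepted only if each of its fully specified factors has been observed. With $n$ features, this can take exponentially many observations even when the grammar has one element. Practical learners do generalize further, and it is debated whether they need statistics to do so (Hayes and Wilson, 2008; Wilson and Gallagher, 2018; Swanson et al., 2026). To our knowledge, there has been no general guarantee that they generalize correctly, and no theorem that one polarity makes this easier.

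The closest results concern Boolean formulas. De et al. (2015) learn the uniform distribution on the solutions of an $s$-term DNF in time $n^{O(\log(s/\varepsilon))}$. A positive grammar, however, is a conjunction of overlapping DNFs, and multiplying these out makes that bound exponential in the word length. Learning each window separately also fails, because exponentially small local errors can destroy precision (§3.2). De et al. further show that it is hard to learn to *generate* solutions of a 3-CNF. But *recognizing* the solutions of a bounded-width CNF is easy to learn (Valiant, 1984; Feng et al., 2025), and recognition is the task of a phonotactic learner.

In this paper, we prove that polarity determines whether this task is feasible. For a fixed window size $k\ge2$, the results are as follows, with hardness under the Φ-hiding assumption.

| | Positive | Negative |
|---|---|---|
| **Successor** | quasi-polynomial (Theorems 1, 2) | hard (Theorem 3) |
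| **Precedence** | hard (Theorem 4) | hard (Theorem 3) |

We fix notation in §2. In §3 we introduce a way of combining tiles under which local errors stay small, and in §4 we state the learning problem. The learner is given in §5 and the lower bounds in §6. An example follows in §7, and §8 discusses implications and limits.

## 2 Preliminaries

### 2.1 Unconventional String Models

With $n\ge2$ binary features, the **segments** are $\Sigma=\{+,-\}^n$ and the **bundles** are $\Gamma=\{+,-,0\}^n$. Restrictions on the inventory count as part of the grammar. A **coordinate** is a feature at a position. It is **blank** if its value is $0$ and **specified** otherwise.

We identify a string of bundles with the set of strings of segments obtained by filling its blanks, and call such a set a **cube**. A **$k$-subfactor** is an element of $\Gamma^k$. The **span** of some strings of equal length is the smallest cube containing them: it specifies exactly the values that they all share.

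Words have length $\ell\ge k$. In the **successor** model, the **windows** of $w$ are the substrings $w[i]=w_i\cdots w_{i+k-1}$. In the **precedence** model, they are all subsequences of length $k$. We use the successor model unless we say otherwise. When $i$ is fixed, we write $w=(x,y)$, where $x=w[i]$ and $y$ is the rest of the word.

### 2.2 Measures and Limited Independence

A **product measure** $\mu$ makes all coordinates independent, with feature $f$ taking the value $+$ with probability $p_f$ at every position. It is **$c$-bounded** if every $p_f$ lies in $[c,1-c]$, where $c>0$. We use the same symbol for its marginals.

**Definition 1** (Limited Independence)**.** A distribution on a cube $C$ is **$d$-uniform** if every set of at most $d$ blanks of $C$ is uniformly distributed.

We use the following theorem of Bazzi (2009); see also Razborov (2009).

**Bazzi's Theorem.** *There is an absolute constant $\kappa$ with the following property. Let $F$ be a union of at most $t$ cubes, let $0<\eta\le1/2$, and let $d\ge\kappa\log^2(t/\eta)$. Every $d$-uniform distribution on a cube $C$ gives $F$ a probability within $\eta$ of $|F\cap C|/|C|$.*

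Random sets support such distributions. Sharper bounds are due to Austrin and Håstad (2011), but the following is enough.

**Lemma 1** (Random Support)**.** *Let $C$ have at most $q$ blanks and let $\rho=(q+1)^d$. With probability at least $1-\delta$, a sample of $m\ge8\rho^2\ln(2\rho^2/\delta)$ uniform draws from $C$ supports a $d$-uniform distribution on $C$.*

*Proof.* Read values as $\pm1$. For a set $T$ of blanks, let $\chi_T$ be the product of their values. By Hoeffding's inequality, with probability at least $1-\delta$, every $\chi_T$ with $0<|T|\le2d$ has sample mean at most $1/(2\rho)$ in absolute value.

The sample means of $\chi_T\chi_{T'}$, for $|T|,|T'|\le d$, then form a matrix $I+E$ in which each column of $E$ has 1-norm at most $1/2$. Hence $a=(I+E)^{-1}e_\emptyset$ exists and $\|a-e_\emptyset\|_1\le1$, so $\phi=\sum_Ta_T\chi_T$ is nonnegative. Give each draw $x$ the weight $\phi(x)/m$. Since $(I+E)a=e_\emptyset$, the weights sum to 1, and each $\chi_T$ with $0<|T|\le d$ has weighted mean 0. □

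## 3 Grammars and Their Languages

### 3.1 Positive and Negative Interpretations

**Definition 2** (Grammars; Payne, 2024)**.** A grammar $G$ is a set of $k$-subfactors. Let $F\subseteq\Sigma^k$ be their union. The language $L(G^+)$ consists of the words with all windows in $F$, and $L(G^-)$ consists of the words with no window in $F$.

We call the elements of a positive grammar **tiles** and those of a negative grammar **bans**. Throughout, $t$ is an upper bound on $|G|$. There is no bound on how many features an element specifies.

### 3.2 The Cost of Approximate Tiles

A small sample cannot distinguish a permitted cube from one with a tiny illicit part. Under Definition 2, the difference can be decisive.

Take disjoint bundles $X,Y,Z$ with $2r$ blanks each, and two further segments $x_0,z_0$. Obtain $Y_1$ from $Y$ by setting its last $r$ blanks to $-$, and $Y_2$ by setting its first $r$ blanks to $-$. They share one segment, $y_0$. Using $2r+2$ tiles, permit the windows
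$$X\,(Y_1\setminus\{y_0\}),\qquad Y_1\,z_0,\qquad x_0\,Y_2,\qquad (Y_2\setminus\{y_0\})\,Z .$$
There are fewer than $2^{3r+1}$ grammatical words of length 3.

Now suppose a learner posits the tiles $XY_1$ and $Y_2Z$. Each is wrong on only a $2^{-r}$ fraction of its members. Together they admit all $2^{4r}$ words of $Xy_0Z$, so almost every word that the learner accepts is ungrammatical.

### 3.3 The Coherent Interpretation

The two tiles above describe their shared position differently. We will require overlapping tiles to agree, including on what they leave blank.

**Definition 3** (Coherent Interpretation)**.** Let $H\subseteq\Gamma^k$. A word $w$ is in $L(H^\circ)$ if there is a string of bundles $u$ such that $w\in u$ and every window $u[i]$ is an element of $H$.

Thus $H$ is a conventional positive grammar for underspecified forms, in the spirit of Archangeli (1988), and words arise by filling blanks. Membership is decidable in polynomial time by dynamic programming over the choice of $u[i]$. For $k=1$, we have $L(H^\circ)=L(H^+)$.

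A **tiling** of $w\in L(G^+)$ chooses, for each window, a tile that contains it. Its **overlay** is the string of bundles with exactly the specifications made by those tiles. Let $H(G)$ be the set of all windows of overlays.

**Lemma 2** (Overlays)**.** *We have $|H(G)|\le(t+1)^{2k-1}$ and $L(H(G)^\circ)=L(G^+)$.*

*Proof.* A window of an overlay is determined by the tile, if any, at each of the $2k-1$ offsets that meet it. Every word of $L(G^+)$ lies in an overlay. Conversely, every element of $H(G)$ is a subset of a tile. □

Under this interpretation, local errors merely add up.

**Lemma 3** (Local-to-Global Precision)**.** *Let $\mu$ be a product measure, and suppose that $\mu(F\mid C)\ge1-\eta$ for every $C\in H$. Then $A=L(H^\circ)\cap\Sigma^\ell$ satisfies*
$$\mu(A\setminus L(G^+))\le \ell\,|H|\,\eta\,\mu(A).\tag{1}$$

*Proof.* Fix $i$ and $y$, and let $A_y=\{x:(x,y)\in A\}$. If $u$ witnesses $(x,y)\in A$, it also witnesses $(x',y)\in A$ for every $x'\in u[i]$. So $A_y$ is a union of elements of $H$. Each of these has measure at most $\mu(A_y)$, which gives $\mu(A_y\setminus F)\le|H|\eta\,\mu(A_y)$. Averaging over $y$, the words of $A$ whose $i$th window is outside $F$ have measure at most $|H|\eta\,\mu(A)$. Now sum over $i$. □

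## 4 The Learning Problem

**Definition 4** (The Learning Problem)**.** Fix a polarity, a model and a product measure $\mu$, which is uniform unless we say otherwise. Let $L\neq\emptyset$ be the set of words of length $\ell$ in the language of an unknown grammar with at most $t$ elements. The learner is given $n,k,t,\ell$, an error bound $\varepsilon\le1/4$, and independent draws from a distribution $P$ on $L$. It returns a circuit recognizing a set $A\subseteq\Sigma^\ell$ such that, with probability at least $1-\varepsilon$:

1. **Recall** is high: $P(A)\ge1-\varepsilon$.
2. **Precision** is high: $\mu(A\setminus L)\le\varepsilon\,\mu(A)$.

As in De et al. (2015), error is relative to the size of the language, which is usually an exponentially small part of $\Sigma^\ell$. Data of mixed lengths can be treated one length at a time.

Payne's smallest-language criterion implies $A\subseteq L$. That demand has to be relaxed.

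**Proposition 1.** *For either polarity, if criterion 2 is replaced by $A\subseteq L$, then $\Omega(2^n)$ words are needed, even with $k=\ell=1$, $t=n$, $\varepsilon=1/4$ and uniform $P$.*

*Proof.* The sets $\Sigma$ and $\Sigma\setminus\{z\}$ have grammars of size at most $n$ in both polarities. Samples of $m$ words from them are within total variation distance $m2^{-n}$. On the second target, $z\in A$ with probability at most $1/4$. Hence on the first, each $z$ lies in $A$ with probability at most $1/4+m2^{-n}$. The expected recall must be at least $9/16$, so $m\ge\frac5{16}2^n$. □

Some condition on $P$ is also needed, since otherwise a learner cannot tell systematic gaps from accidental ones. Ours makes no reference to polarity.

**Definition 5** (Balance)**.** $P$ is **$\Lambda$-balanced** if $P(w)\le\Lambda P(w')$ whenever $w,w'\in L$ differ only within one window.

The uniform distribution on $L$ is 1-balanced. A maximum entropy distribution on $L$ (Hayes and Wilson, 2008) is $\Lambda$-balanced if rewriting one window changes the total soft penalty by at most $\ln\Lambda$. The soft constraints may otherwise be arbitrary and need not be local.

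For uniform $P$, unlimited computation solves the problem for both polarities from polynomially many words. It suffices to choose a consistent grammar of size at most $t$ with the fewest words of length $\ell$. Recall follows from Occam's razor (Blumer et al., 1987), and precision then follows from $|A|\le|L|$. Any difference between the polarities on uniform data must therefore be computational.

## 5 A Learning Algorithm for Positive Grammars

Payne's positive learner accepts a subfactor when *all* of its extensions are attested. Algorithm 1 accepts it when the attested extensions support a $d$-uniform distribution, which is a linear programming question.

Its candidates are spans of a few windows. This device is minimal generalization (Albright and Hayes, 2003), and De et al. (2015) use it to propose DNF terms. Candidates come only from a short initial part of the sample, so their number is bounded before $d$ is chosen.

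**Algorithm 1** Learning a positive grammar from attested windows

```
Require: words w(1), ..., w(m) and integers m0, r, d
1: T ← the set of windows of w(1), ..., w(m)
2: H ← ∅
3: for each r-tuple of windows of w(1), ..., w(m0) do
4:     C ← the span of the tuple
5:     if T ∩ C supports a d-uniform distribution on C then
6:         H ← H ∪ {C}
7: return H, under the coherent interpretation
```

Given $\Lambda$, and with $\kappa'$ a sufficiently large absolute constant, we set
$$s=(t+1)^{2k-1},\qquad \gamma=\frac{\varepsilon}{\ell s},\qquad \alpha=\frac{\gamma}{\Lambda},\qquad r=\lceil\log_2 nk\rceil+2,$$
$$m_0=\Big\lceil\frac{\kappa' r}{\alpha}\log\frac1\gamma\Big\rceil,\qquad \eta=\frac{\varepsilon}{\ell\,(m_0\ell)^r},\qquad d=\Big\lceil\kappa\log^2\frac t\eta\Big\rceil .$$

**Theorem 1.** *Let $\lambda=k\log(t+1)+\log(nk\ell\Lambda/\varepsilon)$. There is a sample size $m=\exp(O(\lambda^5))$ for which Algorithm 1 runs in time $\exp(O(\lambda^5))$, and the following hold for every positive grammar with at most $t$ tiles in the successor model.*

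1. *If the sample is drawn from a $\Lambda$-balanced distribution, the output meets the recall criterion with probability at least $1-\varepsilon$.*
2. *On every sample of words from $L$, of any size and however chosen, the output meets the precision criterion.*

*Proof.* We have $r=O(\lambda)$ and $\log m_0=O(\lambda)$, so $\log(1/\eta)=O(\lambda^2)$ and $d=O(\lambda^4)$. There are at most $(m_0\ell)^r=\exp(O(\lambda^2))$ candidates. Each linear program has at most $m\ell$ variables and $(nk+1)^d=\exp(O(\lambda^5))$ equations. This gives the time bound.

**(Recall)** Fix a tiling of each $w\in L$, and let $u_w$ be its overlay. Call a pair $(i,C)$ *heavy* if $P(u_w[i]=C)\ge\gamma$. By Lemma 2, at most $\ell s$ pairs occur. The words whose overlay uses a pair that is not heavy therefore have probability at most $\varepsilon$. It suffices to show, for each heavy pair, that $C\in H$ with probability at least $1-\gamma$.

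Let $Y$ be the set of all $y$ such that $u_w[i]=C$ for some $w=(x,y)\in L$. Then $P(C\times Y)\ge\gamma$. Also $C\times Y\subseteq L$, because every word in an overlay is grammatical. For $x\in C$ and $y\in Y$, balance gives $P(x,y)\ge P(C\times\{y\})/(\Lambda|C|)$. Summing over $y$,
$$P(w[i]=x)\ge\alpha/|C|\qquad\text{for all }x\in C.\tag{2}$$
We may thus regard the $i$th window of each sample word as being, independently with probability $\alpha$, a uniform draw from $C$.

A group of $r$ uniform draws spans $C$ unless some blank is constant on the group. This has probability at most $nk2^{1-r}\le1/2$. By a Chernoff bound, the first $m_0$ words supply $\lceil\log_2(4/\gamma)\rceil$ disjoint groups, except with probability $\gamma/4$. So $C$ is a candidate, except with probability $\gamma/2$.

For a suitable $m=\exp(O(\lambda^5))$, the whole sample supplies the number of uniform draws required by Lemma 1 with $\delta=\gamma/4$, except with probability $\gamma/4$. So $C$ passes Line 5, except with probability $\gamma/2$.

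**(Precision)** Since $T\subseteq F$, each $C\in H$ has a $d$-uniform distribution that gives $F$ probability 1. By Bazzi's Theorem, $|F\cap C|\ge(1-\eta)|C|$. Since $\ell|H|\eta\le\varepsilon$, Lemma 3 completes the proof. □

Balance was used only to obtain (2). The theorem therefore also covers data produced by choosing an overlay from an *arbitrary* distribution and filling its blanks uniformly.

When words are weighted by independent features (cf. Heinz and Koirala, 2010), a learner that counts can do much better. It does not need to know the feature frequencies.

**Theorem 2.** *Fix $k$ and $c>0$. Let $\mu$ be an unknown $c$-bounded product measure, and let $P=\mu(\cdot\mid L)$. The learning problem for positive grammars in the successor model can be solved from $\mathrm{poly}(n,t,\ell,1/\varepsilon)$ words in time $n^{O(\log(t\ell/\varepsilon))}$. The output is a coherent grammar with $\mathrm{poly}(t,\ell,1/\varepsilon)$ elements.*

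The proof is in Appendix A.

This running time meets a known barrier. If $f$ depends on $j$ of $n$ variables, the pairs $(x,f(x))$ form a positive language with $k=\ell=1$ and $t=2^j$. With uniform data, a set $A$ satisfying Definition 4 differs from this language in at most $3\varepsilon2^n$ pairs, so it predicts $f$ with error at most $3\varepsilon$. Time $n^{o(\log t)}$ would thus learn $j$-juntas in time $n^{o(j)}$, which to our knowledge remains open (Mossel et al., 2004).

## 6 The Hardness of Negative Grammars

We use a weak form of the Φ-hiding assumption of Cachin et al. (1999). Here $\varphi$ is Euler's function.

**Assumption** (Φ-Hiding)**.** *There are constants $a,b>0$ such that, for all large $r$, there is a distribution on pairs $(N,e_0)$ with the following properties. The integer $N$ has at most $r^b$ bits, and $e_0$ is an $r$-bit prime dividing $\varphi(N)$. If $e_1$ is uniform among the $r$-bit primes not dividing $\varphi(N)$, then no circuit of size $2^{ar}$ accepts $(N,e_0)$ and $(N,e_1)$ with probabilities that differ by more than $1/4$.*

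**Theorem 3.** *Under Φ-hiding, there is $\xi>0$ such that no learner running in time $O(2^{(nt)^\xi})$ solves the learning problem for negative grammars. This holds with $k=\ell=1$, $\varepsilon=1/4$ and uniform $P$, even if the learner may ask whether words of its choice are grammatical.*

The idea is to hide a ban that excludes far more words than the language contains, each of which looks like an ordinary datum. We borrow the product of exponents from Gennaro et al. (1999), and the use of many-to-one exponentiation from Kiltz et al. (2010). Encoding a verifier by clauses follows De et al. (2015).

*Proof.* **(The grammars)** Let $U=(\mathbb Z_N^*)^2$ and $v\in U$. A *root* is a pair $(e,y)$ in which $e$ is an $r$-bit prime, $y\in U$ and $y^e=v$. Call $e$ *good* if it does not divide $\varphi(N)$. Of the $\Omega(2^r/r)$ primes with $r$ bits, at most $r^b$ are not good.

A circuit of size $\mathrm{poly}(r)$ recognizes roots. Take one feature for each of its input bits and gates. Bans with at most three specifications force every gate to have its correct value and the output to be true. The surviving segments correspond bijectively to roots, and we identify the two. For each $r$-bit prime that is not good, add a ban on that value of $e$.

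Call the resulting language $L_{N,v}$. After padding, its parameters $n$ and $t$ are fixed polynomials in $r$. Raising to a good power permutes $U$, so $L_{N,v}$ has exactly one root for each good prime. In particular, $|L_{N,v}|\le2^r$. For small enough $\xi$, a learner as in the statement runs in time $T=O(2^{\sqrt r})$ on these languages. Suppose first that it asks no questions.

**(The distinguisher)** On input $(N,e)$, draw a uniform $y\in U$ and uniform $r$-bit primes $q_1,\dots,q_T$. Put
$$E=\prod_jq_j,\qquad y^*=y^E,\qquad v=(y^*)^e,\qquad y_j=y^{eE/q_j}.$$
Give the learner the roots $(q_j,y_j)$, and accept if its output $A$ contains the root $(e,y^*)$.

Replacing the $q_j$ by uniform good primes changes the acceptance probability by $o(1)$. After this change, $y^*$ is uniform in $U$ and independent of $e$ and the $q_j$, given $N$. Each $(q_j,y_j)$ is the unique root with prime $q_j$. Hence, given $(N,v)$, the sample consists of independent uniform draws from $L_{N,v}$, and $A$ is independent of $(e,y^*)$.

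**(Case 1: $e=e_1$)** Given $N$, the element $v$ is uniform and independent of $e$. So given $(N,v)$, the root $(e,y^*)$ is a fresh uniform draw from $L_{N,v}$. By the recall criterion, it is accepted with probability at least $(3/4)^2=9/16$.

**(Case 2: $e=e_0$)** Given $(N,e,v)$, the element $y^*$ is uniform on a coset of the kernel of the $e$th power map on $U$. By Cauchy's theorem, this kernel has at least $e^2\ge2^{2r-2}$ elements. All the corresponding roots are banned. If the precision criterion holds, then $|A\setminus L_{N,v}|\le|L_{N,v}|/3\le2^r$. The acceptance probability is therefore at most $1/4+2^{2-r}$.

The two cases differ by at least $5/16-o(1)$. Sample primes and units by rejection, and fix the best random choices. This gives a circuit of size $2^{O(\sqrt r)}$, contradicting the assumption.

**(Questions)** Answer "grammatical" exactly when the query is a root whose prime differs from $e$. For a prime $e'\ne e$ that is not good, $v$ is an $e'$th power only if $y^*$ is, which has probability at most $(e')^{-2}$. So with probability $1-o(1)$, no such prime has a root.

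All answers are then correct in Case 2. In Case 1, they are correct unless the learner asks about the prime $e$. In a run with correct answers, $e$ is independent of the learner's view given $N$, so this has probability $O(Tr2^{-r})=o(1)$. Both estimates therefore change by $o(1)$. □

The theorem extends to each fixed $k$ in either model: take $\ell=k$, and ban every $+$ value after the first position. Positive grammars become equally hard once a position can lie in many windows.

**Theorem 4.** *Under Φ-hiding, there is $\xi>0$ such that no learner running in time $O(2^{(nt\ell)^\xi})$ solves the learning problem for positive grammars with uniform $P$ and $\varepsilon=1/4$, either (a) in the precedence model with $k=2$, or (b) in the successor model with unrestricted $k$.*

*Proof.* Let $g_1,\dots,g_t$ be the bans of a language $L_{N,v}$, repeated if necessary to make exactly $t\ge2$. Add features that hold an index. Let $m_j$ be the segment with index $j$ and all other features $-$. A *refutation* of $g_j$ is a bundle that specifies the index reserved for data and the opposite of one specification of $g_j$.

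(a) Reserve index $t+1$ for data. Take as tiles all pairs $m_im_j$ with $1\le i<j\le t$, and $m_j$ followed by any refutation of $g_j$. The grammatical words of length $t+1$ are exactly $m_1\cdots m_t\,x$, where $x\in L_{N,v}$ carries the data index.

(b) Reserve index $t$ for data, and let $k=t$. For $1\le j\le t$, take as tiles the $j$th window of $m_1\cdots m_{t-1}\,x\,m_{t+1}\cdots m_{2t-1}$, with $x$ replaced by any refutation of $g_j$. Adjacent positions of a grammatical word must have consecutive indices. So the grammatical words of length $2t-1$ are exactly those of this form with $x\in L_{N,v}$.

Both grammars have polynomial size, and uniform data for them can be built from uniform data for $L_{N,v}$. Restricting a hypothesis to words of the stated form preserves recall and cannot lower precision. Theorem 3 now applies. □

## 7 Example: Samala Sibilant Harmony

Payne (2024) illustrates her learner with the requirement that sibilants agree in ±ANT. Agreement is transitive, so we can state it with successor on the sequence of sibilants. Two tiles suffice, [+ANT][+ANT] and [−ANT][−ANT], and here $H(G)=G$.

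Suppose that sibilants have two further features, and take $d=3$ for illustration. The tile [+ANT][+ANT] has four blanks, and Payne's algorithm waits for all 16 extensions. Line 5 is already satisfied by the eight extensions that fill an even number of blanks with $+$. The overly general candidate [ ][ ] is never accepted, because no weighting of the attested windows makes the two values of ANT independent.

With $n$ features, each tile has $4^{n-1}$ extensions. By Lemma 1, $n^{O(d)}$ random ones suffice.

## 8 Discussion

Payne asks whether children start by allowing everything or by allowing nothing. Our results give a computational argument for the second course. After its first $m_0$ words, Algorithm 1 only enlarges its language, and its precision is high at every stage, whatever grammatical input it receives. Under Φ-hiding, no comparably fast learner exists for negative grammars, whatever its trajectory. The results also favor successor over precedence for stating positive generalizations.

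They bear on the role of statistics as well. Algorithm 1 never counts occurrences, so provable generalization does not require frequencies. The learner of Theorem 2 does count, and needs only polynomial data.

Three limits should be kept in mind. The bounds are asymptotic, and the constants are far too large for a real lexicon. The lower bounds are conditional and concern the worst case, so natural subclasses of negative grammars may be easy. Finally, for $k\ge2$ our learners return coherent grammars. We leave open whether the same guarantees can be met by an output interpreted as in Definition 2.

## 9 Conclusion

Positive and negative grammars look interchangeable when the learner must reproduce the attested factors. When it must generalize, positive grammars over the successor model with bounded windows are learnable in quasi-polynomial time, while negative grammars are cryptographically hard. The upper bounds rest on requiring overlapping tiles to agree, which turns local accuracy into precision on whole words.

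## A Proof of Theorem 2

The learner accepts a cube when, in a suitable context, its blanks appear independent of each other and of the context. It then selects a few accepted cubes and superimposes them.

### A.1 Parameters

Let $b=t^{4k-3}$, $\beta=c/2$ and $h(z)=\lceil\beta^{-1}\ln(2/z)\rceil$, so that $(1-\beta)^{h(z)}\le z/2$. The following parameters are local to this appendix:
$$\gamma=\frac{\varepsilon}{8\ell b},\qquad z_1=\frac{\gamma}{2b},\qquad z_2=\frac{\beta^{h(z_1)}z_1}{2},\qquad z_3=\frac{\varepsilon\gamma^{2k-1}}{2\ell},$$
$$d=\max\{h(z_2),h(z_3)\},\qquad \theta=\frac{z_1z_2z_3\,c^{h(z_3)}}{8d\ell},\qquad \tau=\frac{\theta\gamma}{4d}.$$
For fixed $k$ and $c$, we have $d=O(\log(t\ell/\varepsilon))$ and $1/\tau=\mathrm{poly}(t\ell/\varepsilon)$.

### A.2 Boxes

Fix a window $i$. Its **frame** is the union of the windows that meet it. A **box** is a cube of words whose specifications all lie in the frame. We write it as $C\times O$, where $C$ constrains $x$ and $O$ constrains $y$.

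Let $F_y=\{x:(x,y)\in L\}\subseteq F$, and let $O^*=\{y\in O:F_y\ne\emptyset\}$. For every $R\subseteq\Sigma^k$,
$$P(R\times O)\le\mu(R\cap F)\,\mu(O^*)/\mu(L).\tag{3}$$
The box $C\times O$ is **exact** if $C\subseteq F_y$ for all $y\in O^*$. A box contained in an exact box is exact. For an exact box and every $K\subseteq C$,
$$P(K\times O)=\mu(K)\,\mu(O^*)/\mu(L).\tag{4}$$

At most $4k-3$ windows meet the frame. For each compatible choice $\sigma$ of tiles for these windows, let $E_\sigma$ be the cube of words that match them. There are at most $b$ such cubes, and they cover $L$. Let $B_\sigma\supseteq E_\sigma$ be the box that keeps the specifications of $E_\sigma$ inside the frame. It has two properties.

First, $B_\sigma$ is exact. The windows meeting window $i$ lie in the frame and match their tiles. The remaining windows lie in $y$, and they are permitted whenever $F_y\neq\emptyset$.

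Second, under $P(\cdot\mid E_\sigma)$, the frame is distributed as under $\mu(\cdot\mid B_\sigma)$. This is because, within $E_\sigma$, grammaticality depends only on coordinates outside the frame.

### A.3 The Sample

Write $\hat P$ for sample frequencies. The **candidates** for window $i$ are the boxes spanned by the frames of any $r=\lceil c^{-1}\ln(12nk)\rceil$ of the first $m_0$ words. Take
$$m_0=O\big(rz_2^{-1}\log(\ell b/\varepsilon)\big),\qquad m=m_0+O\big(\tau^{-2}(n\ell/\gamma+\log(1/\varepsilon))\big),$$
with large enough constants. With probability at least $1-\varepsilon$, both of the following hold.

**(S1)** $\hat P$ is within $\tau$ of $P$ on every union of at most $1/\gamma$ cubes of words.

**(S2)** For every window, each $B_\sigma$ with $P(E_\sigma)\ge z_2$ is a candidate.

For (S1), apply Hoeffding's inequality to the at most $(3^{n\ell}+1)^{1/\gamma}$ unions. For (S2), the frames of $r$ draws from $P(\cdot\mid E_\sigma)$ fail to span $B_\sigma$ with probability at most $3nk\cdot2(1-c)^r\le1/2$. By a Chernoff bound, the first $m_0$ words supply enough disjoint groups to make the failure probability at most $\varepsilon/(2\ell b)$ for each pair $(i,\sigma)$.

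We assume (S1) and (S2) from now on.

### A.4 The Test

Let $B=C\times O$ be a candidate. For each blank $j$ of $C$, put $\pi_j=\hat P(x_j=+\mid B)$ and $p_j=\mu(x_j=+)$. Let $\pi$ be the distribution on $C$ that fills the blanks independently with probabilities $\pi_j$.

A **test context** is either $O$ or a set $O\cap O'$, where $C'\times O'$ is a candidate for the same window. The box $B$ **passes** if $\hat P(B)\ge\gamma$, every $\pi_j$ lies in $[\beta,1-\beta]$, and
$$|\hat P(K\times Q)-\pi(K)\hat P(C\times Q)|\le\theta\tag{5}$$
for every test context $Q$ and every cube $K\subseteq C$ with at most $d$ specifications beyond those of $C$.

**Lemma 4** (Completeness)**.** *Every exact candidate with $P(B)\ge2\gamma$ passes.*

*Proof.* By (S1), $\hat P(B)\ge\gamma$. By (4) and (S1), $|\pi_j-p_j|\le2\tau/\gamma=\theta/(2d)\le\beta$. Hence $\pi_j\in[\beta,1-\beta]$ and $|\pi(K)-\mu(K\mid C)|\le\theta/2$. Equation (4) also gives $P(K\times Q)=\mu(K\mid C)P(C\times Q)$. So the left side of (5) is at most $2\tau+\theta/2\le\theta$. □

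For a passing box, (5) and (S1) give
$$|P(K\times Q)-\pi(K)P(C\times Q)|\le2\theta.\tag{6}$$
Suppose that $z\in\{z_1,z_2,z_3\}$ and that $K\subseteq C$ has at least $h(z)$ specifications beyond $C$. Keeping just $h(z)\le d$ of them and applying (6), we obtain
$$P(K\times O)\le z/2+2\theta<z.\tag{7}$$

**Lemma 5** (Soundness)**.** *If $C\times O$ passes, then $\mu(F\mid C)\ge1-8d\theta/(z_1z_2)$.*

*Proof.* We use the following observation twice. Let $z\in\{z_1,z_2\}$, and let $R\subseteq C$ be a cube with $P(R\times O)\ge bz$. Some $E_\sigma$ meets $R\times O$ in a set of probability at least $z$, and $B_\sigma$ is then a candidate by (S2). The box
$$K\times Q=B_\sigma\cap(R\times O)$$
is exact and has probability at least $z$. Moreover, $Q$ is a test context, and by (7), $K$ has fewer than $h(z)$ specifications beyond $C$.

**(Step 1: most frequencies are correct.)** Apply the observation with $R=C$ and $z=z_1$, which is possible since $P(C\times O)\ge\gamma/2=bz_1$. Call the resulting box $K_1\times Q_1$. Let $J$ be the set of blanks of $C$ that $K_1$ specifies, so $|J|<h(z_1)$.

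For a blank $j$ of $K_1$, let $K_1^+$ be $K_1$ with $x_j=+$. Applying (6) to $K_1$ and to $K_1^+$ gives
$$|P(K_1^+\times Q_1)-\pi_jP(K_1\times Q_1)|\le4\theta.$$
By (4), $P(K_1^+\times Q_1)=p_jP(K_1\times Q_1)$. Therefore
$$|\pi_j-p_j|\le4\theta/z_1\quad\text{for every blank $j$ of $C$ outside $J$.}\tag{8}$$

**(Step 2: few windows are missing.)** Let $R$ be $C$ with the coordinates in $J$ filled in any way. By (6),
$$P(R\times O)\ge\beta^{h(z_1)}\gamma/2-2\theta\ge bz_2.$$
Let $K\times Q$ be the box given by the observation with $z=z_2$. Applying (6) to $K$ and to $R$ gives
$$|P(K\times Q)-\pi(K\mid R)P(R\times Q)|\le4\theta.$$
The specifications of $K$ beyond $R$ lie outside $J$, so (8) gives $|\pi(K\mid R)-\mu(K\mid R)|\le4d\theta/z_1$. Using (3) and (4) for the second inequality,
$$P(K\times Q)\le\mu(K\mid R)P(R\times Q)+\frac{8d\theta}{z_1}\le\mu(F\mid R)P(K\times Q)+\frac{8d\theta}{z_1}.$$
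Since $P(K\times Q)\ge z_2$, it follows that $1-\mu(F\mid R)\le8d\theta/(z_1z_2)$. The cubes $R$ partition $C$, so averaging proves the lemma. □

### A.5 The Output

**(Selection)** For each window, repeatedly select a passing box that contains at least $\gamma m$ sample words not yet covered by that window's selected boxes. Stop when none exists. At most $1/\gamma$ boxes are selected per window.

At the end, each $E_\sigma$ contains fewer than $3\gamma m$ uncovered sample words. This follows from (S2) and Lemma 4 if $P(E_\sigma)\ge2\gamma$, and from (S1) otherwise. By (S1), the words outside the window's selected boxes have probability at most $3b\gamma+\tau\le\varepsilon/(2\ell)$.

**(Construction)** For each $i$, consider every choice of one selected box $C_{i'}\times O_{i'}$ for each window $i'$ that meets window $i$, including $i$ itself. Superimpose the cubes $C_{i'}$ at their positions. If they are compatible, let $K\subseteq C_i$ be the result on window $i$. Put $K$ in $H$ if it has fewer than $h(z_3)$ specifications beyond $C_i$.

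There are at most $\gamma^{-(2k-1)}$ choices per window, so $|H|\le\ell\gamma^{-(2k-1)}$.

**(Precision)** Each $K\in H$ has $\mu(K\mid C_i)\ge c^{h(z_3)}$. By Lemma 5,
$$1-\mu(F\mid K)\le c^{-h(z_3)}\,\frac{8d\theta}{z_1z_2}=\frac{z_3}{\ell}.$$
Lemma 3 now bounds the relative error by $|H|z_3\le\varepsilon/2$.

**(Recall)** With probability at least $1-\varepsilon/2$, a word $w$ drawn from $P$ lies in a selected box $C_i\times O_i$ for every $i$. Choose such boxes and superimpose the $C_i$ to obtain a string of bundles $u$ with $w\in u$.

If $u[i]\notin H$, then $w\in K\times O_i$ for one of the choices above in which $K$ has at least $h(z_3)$ specifications beyond $C_i$. By (7), these events have total probability at most $\ell\gamma^{-(2k-1)}z_3=\varepsilon/2$. Hence $P(L(H^\circ))\ge1-\varepsilon$.

**(Cost)** Both $m$ and $|H|$ satisfy the stated polynomial bounds. Each window has at most $\binom{m_0}{r}\le(3m_0/r)^r=n^{O(\log(t\ell/\varepsilon))}$ candidates. Each test ranges over the candidates and over at most $(2nk+1)^d$ cubes $K$. The total time is therefore $n^{O(\log(t\ell/\varepsilon))}$, which proves Theorem 2. □
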